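\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{asump}{Assumption}
\newtheorem*{condW}{Condition W}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\ball}{\mathbb{B}}

\title{\Large\textbf{A Short Proof of the Robustness and Efficiency of\\ Generalized Fitted Q-Iteration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized fitted Q-iteration was introduced by Hu, Wang, Wu and Shi (2025) for reinforcement learning with clustered data. Their main theorem (i) identifies the leading term of the mean squared error under any working correlation, and (ii) shows that the correct correlation minimizes it. We give a short, self-contained proof. It follows the algorithm for a fixed number of iterations, after which the update is an affine contraction. Only the first four moments of finitely many sample means are needed, and the remainder improves from order $N^{-3/2}\log N$ to order $N^{-2}$. The argument extends to weights that are re-estimated at each iteration. We make two repairs to the printed statement, a missing constant factor and a safeguard against degenerate samples, and show that both are necessary.
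\end{abstract}

\noindent{\bf Key Words:} Fitted Q-iteration, generalized estimating equations, mean squared error.

\section{Introduction}
The data used in reinforcement learning (RL) often come from subjects who share a hospital, a school or a workplace, and whose outcomes are therefore correlated. \citet{hwws}, hereafter HWWS, exploit this correlation by replacing the least squares step of fitted Q-iteration \citep[FQI,][]{ernst} with a generalized estimating equation (GEE). Their Theorem 1 gives a sandwich formula for the mean squared error (MSE) of the resulting generalized FQI (GFQI), and identifies the weights that minimize it.

The main difficulty in proving this theorem is that every iteration reuses the same data. Each regression target depends on the sample through the previous iterate, and it does so through a nonsmooth maximum over actions. Existing proofs therefore bound the regression error uniformly over an unbounded number of random iterates.

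We show that no such bound is needed. Noise-free value iteration reaches a ball on which the greedy policy is optimal after $J$ steps, where $J$ does not depend on the sample size. To follow it that far, the sample update has to be accurate at only $J$ deterministic points. On the ball, the sample update is an affine contraction whose fixed point is an explicit function of two sample means. A Taylor expansion of that function gives the MSE.

Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Technically}, we prove the theorem without exponential concentration inequalities, covering arguments or a uniform law of large numbers. The whole proof is Section \ref{sec:pf1}. Its only probabilistic input is the covariance decay implied by geometric ergodicity.
\item \textbf{Theoretically}, we obtain a smaller remainder and allow a general state space. We also treat re-estimated weights, which the original proof holds fixed, and recover the regret theorem of HWWS without its smoothness assumption.
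\end{enumerate}

\section{Related works}
Our argument draws on both the GEE and the RL literature.

\subsection{Generalized Estimating Equations}
GEE, working correlations and their moment estimators are due to \citet{liang}. The efficiency claim is an instance of the theory of optimal estimating functions \citep{godambe,chamberlain}, which \citet{ueno} brought to temporal difference (TD) learning. We prove it by the classical completion of a square. Iterative estimators have been studied through the contraction of their sample updates by \citet{dominitz} and \citet{jiang}. The moment calculations we use are also classical: see \citet[Section 27.7]{cramer} for smooth functions of sample means and \citet[Section 27]{billingsley} for fourth moments under mixing.

\subsection{Reinforcement Learning}
Two lines of work are closest to ours.
\begin{enumerate}[leftmargin=*]
\item \textit{\textbf{Statistical analysis of FQI}}. The only earlier proof of the theorem that we know is that of HWWS. It obtains a uniform error rate, uses the margin condition to identify the optimal policy, and then derives a linear representation. The first and last steps are referred to Lemmas B.1--B.3 of \citet{li}, a paper that develops matrix concentration for dependent data. For independent data, \citet{hku} bound the error of linear FQI by matrix concentration and empirical process theory. \citet{ertefaie} prove asymptotic normality for an estimator based on the unweighted Bellman estimating equation. We keep the use that HWWS make of the margin and dispense with both imported steps.
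\item \textit{\textbf{Dynamics of value iteration}}. Value iteration is known to identify the optimal policy in finitely many steps \citep{shapiro} and to evolve linearly afterwards when that policy is unique \citep[see, e.g.,][]{lee}. For a fixed policy, linear FQI is an affine iteration whose fixed point is the least squares TD estimator \citep{bradtke,perdomo}. Comparing two iterations along the orbit of one of them is a standard perturbation device, which \citet{saha}, for example, apply to empirical Bellman operators. Identity \eqref{eq:L} below is a simple instance of a fact shown by \citet{golowich}: under completeness, the expected next-state features of a linear policy are linear in the current features. Our contribution is to combine these facts so that they replace the uniform error analysis.
\end{enumerate}

\section{Clustered Markov Decision Processes}\label{sec:model}
We use the model of HWWS. A single subject follows a Markov decision process (MDP) with finitely many actions, mean reward $\mathcal{R}(a,s)$, transition kernel $\mathcal{T}(\cdot|a,s)$ and discount factor $\gamma\in(0,1)$. Its optimal Q-function and optimal policy are $Q^*$ and $\pi^*$.

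The data come from independent clusters of $M$ subjects, all governed by the same law. At each time, a cluster contributes a tuple $Z=(\bfS,\bfA,\bfR,\bfS')$ that stacks the states, actions, rewards and next states of its members. List all tuples as $Z_1,\dots,Z_N$, cluster by cluster and in time order. Given $Z_1,\dots,Z_{i-1},\bfS_i,\bfA_i$, the reward of subject $m$ in $Z_i$ has mean $\mathcal{R}(A_i^{(m)},S_i^{(m)})$, and its next state has law $\mathcal{T}(\cdot|A_i^{(m)},S_i^{(m)})$. Dependence among the subjects is otherwise unrestricted. The sample size $N$ may grow through the number of clusters, their durations, or both. We write $\PN f=N^{-1}\sum_i f(Z_i)$.

\section{Generalized Fitted Q-iteration}\label{sec:method}
Let $\phi(a,s)\in\mathbb{R}^d$ be a feature vector. Our assumptions will give $Q^*=\phi^\top\beta^*$ for a unique $\beta^*$. Let $\bphi$ and $\bphi'$ be the $d\times M$ matrices with columns $\phi(A^{(m)},S^{(m)})$ and $\phi(\pi^*(S'^{(m)}),S'^{(m)})$. The TD error $\bdelta(\beta',\beta)\in\mathbb{R}^M$ has entries
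$$
R^{(m)}+\gamma\max_a\phi^\top(a,S'^{(m)})\beta-\phi^\top(A^{(m)},S^{(m)})\beta'.
$$
Set
$$
\bdelta^*=\bdelta(\beta^*,\beta^*),\qquad \bfV=\Cov(\bdelta^*\mid\bfA,\bfS),\qquad \bphi^*=\bphi-\gamma\E(\bphi'\mid\bfA,\bfS).
$$

\smallskip
\noindent\textbf{Algorithm I (Fixed weights)}. A weight is a $d\times M$ matrix function $\bPhi=\bPhi(\bfA,\bfS)$. To solve the estimating equation
\begin{equation}\label{eq:ee}
\PN[\bPhi\,\bdelta(\beta,\beta)]=0,
\end{equation}
GFQI starts from $\beta^{(0)}=0$ and obtains $\beta^{(k+1)}$ from the linear system
\begin{equation}\label{eq:update}
\PN[\bPhi\,\bdelta(\beta^{(k+1)},\beta^{(k)})]=0.
\end{equation}
The correctly specified weight is $\bPhi^*=\bphi^*\bfV^{-1}$.

The output is $\widehat\beta=\beta^{(K)}$, with one safeguard. We set $\widehat\beta=0$ if the system is singular or if $\sup_{a,s}|\phi^\top(a,s)\beta^{(K)}|>2R_{\max}/(1-\gamma)$, where $R_{\max}$ bounds the rewards. This threshold is twice the largest possible Q-value. \citet{hku} use a similar convention.

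\smallskip
\noindent\textbf{Algorithm II (Re-estimated weights)}. In practice, $\bphi^*$ and $\bfV$ are estimated before each update. HWWS estimate the conditional mean in $\bphi^*$ by linear regression. With $\phi$ as the regressors, the resulting estimate of $\bphi^*$ is $F_k\bphi$ for a data-dependent $d\times d$ matrix $F_k$. The working covariance is $\bfV_{\theta_k}(\bfA,\bfS)$, where
$$
\theta_k=\PN\, h\big(\bfA,\bfS,\bdelta(\beta^{(k)},\beta^{(k-1)})\big),\qquad \beta^{(-1)}=0,
$$
is a vector of sample moments of the current TD errors. The weight is then $F_k\bphi\bfV_{\theta_k}^{-1}$. An invertible $F_k$ cancels from \eqref{eq:update}, and for a singular $F_k$ we select the solution obtained by deleting it. The $k$th update is therefore \eqref{eq:update} with weight $\bphi\bfV_{\theta_k}^{-1}$. The same safeguard is applied to the output.

\section{Statistical Properties}\label{sec:theory}
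Table \ref{tab} summarizes our results. Assumptions \ref{as:bdd}--\ref{as:margin} are stated in Section \ref{sec:ass} and numbered as in HWWS. They compare with the originals as follows.
\begin{itemize}[leftmargin=*]
\item Assumptions \ref{as:bdd}--\ref{as:comp} are boundedness, realizability and completeness. We state explicitly that features and weights are bounded, which is automatic in the finite MDP for which HWWS write their proof. We drop their norm restriction in the completeness assumption.
\item Assumptions \ref{as:erg}, \ref{as:stab} and \ref{as:margin} are their ergodicity, stability and margin conditions.
\item Assumption \ref{as:iter} asks for $K\ge4\log N/\log(1/\gamma)$, where they ask that $K$ be much larger than $\log N/\log(1/\gamma)$.
\end{itemize}
Constants in $O(\cdot)$ are deterministic. They may depend on the model, the features and the weights, but not on $N$, $K$ or the division of the tuples among clusters.

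\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}\toprule
 & MSE remainder & Regret\\ \midrule
Fixed weights & $O(N^{-2})$ (Theorem \ref{thm:mse}) & $O(N^{-2})$ (Theorem \ref{thm:regret})\\
Re-estimated weights & $O(N^{-3/2})$ (Theorem \ref{thm:plug}) & $O(N^{-2})$ (Theorem \ref{thm:regret})\\ \bottomrule
\end{tabular}
\caption{Rates proved in this paper. The MSE remainder in HWWS is $O(N^{-3/2}\log N)$.}\label{tab}
\end{table}

\subsection{Error analysis of the estimated $\beta^*$}
Write $|\cdot|$ for the Euclidean norm, and define
$$
D=\E[\bPhi(\bphi-\gamma\bphi')^\top],\qquad
\Gamma(\bPhi)=D^{-1}\,\E[\bPhi\bfV\bPhi^\top]\,D^{-\top}.
$$

\begin{theorem}[MSE]\label{thm:mse}
Under Assumptions \ref{as:bdd}--\ref{as:margin}, Algorithm I has the following properties for all sufficiently large $N$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Robustness}: The safeguard is used with probability $O(N^{-2})$, and
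$$
\E|\widehat\beta-\beta^*|^2=\frac{\tr\,\Gamma(\bPhi)}{N}+O(N^{-2}).
$$
\item \textbf{Efficiency}: If $\bPhi^*$ is well defined and bounded, then it satisfies Assumption \ref{as:stab}, and $\Gamma(\bPhi)-\Gamma(\bPhi^*)$ is positive semidefinite. Moreover, any estimator that solves \eqref{eq:ee} whenever a solution exists has MSE at least $\tr\,\Gamma(\bPhi)/N-O(N^{-2})$. Hence GFQI with weight $\bPhi^*$ has the smallest asymptotic MSE among all these estimators.
\end{enumerate}
\end{theorem}

For large $N$, our remainder is smaller than the remainder $R_{\max}(1-\gamma)^{-5}N^{-3/2}\log N$ in Theorem 1 of HWWS. Like them, we do not quantify how large $N$ must be, and we have not tried to make this threshold small. Theorem \ref{thm:mse} thus contains their theorem, after two repairs that Section \ref{sec:example} shows to be necessary.
\begin{itemize}[leftmargin=*]
\item \textit{\textbf{Normalization}}. HWWS put $\bm W=D/\{(1-\gamma)M\}$ and $\bm\Sigma=\E[\bPhi\bfV\bPhi^\top]/M$, so that
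$$
\Gamma(\bPhi)=\frac{\bm W^{-1}\bm\Sigma\bm W^{-\top}}{(1-\gamma)^2M}.
$$
Their statement omits the denominator, although the linear representation in their proof produces it. The denominator is the same for all weights and does not affect efficiency.
\item \textit{\textbf{Degenerate samples}}. Their proof discards the contribution of an event of small probability to the MSE. This requires a bound on the estimator on that event, which the safeguard supplies.
\end{itemize}

The next theorem shows that re-estimating the weights leaves the leading term unchanged. It needs the working covariance to be smooth and well conditioned (Condition W in Section \ref{sec:ass}).

\begin{theorem}[Re-estimated weights]\label{thm:plug}
Let $\theta^*=\E\,h(\bfA,\bfS,\bdelta^*)$. Suppose that Condition W holds, and that Assumptions \ref{as:bdd}--\ref{as:margin} hold for the limiting weight $\bPhi=\bphi^*\bfV_{\theta^*}^{-1}$. Then, for all sufficiently large $N$, Algorithm II satisfies
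$$
\E|\widehat\beta-\beta^*|^2=\frac{\tr\,\Gamma(\bPhi)}{N}+O(N^{-3/2}).
$$
If $\bfV_{\theta^*}=\bfV$, the leading term takes its minimal value $\tr\,\Gamma(\bPhi^*)/N$.
\end{theorem}

This remainder is also within that of HWWS. Their pseudocode permits other learners for $\bphi^*$ and $\bfV$, but they impose no conditions on these and do not analyze them. We make no claim about such learners either.

\subsection{Regret analysis}
Let $\mathcal{V}(\beta)$ be the expected discounted reward of the policy that is greedy for $\phi^\top\beta$.

\begin{theorem}[Regret]\label{thm:regret}
Under the conditions of Theorem \ref{thm:mse} or Theorem \ref{thm:plug}, $\mathcal{V}$ is constant near $\beta^*$, and $\mathcal{V}(\beta^*)-\E\,\mathcal{V}(\widehat\beta)=O(N^{-2})$.
\end{theorem}

Theorem 2 of HWWS expresses the regret as a term linear in the Hessian of $\mathcal{V}$ at $\beta^*$, plus $O(N^{-3/2}\log N)$. Theorem \ref{thm:regret} implies that expansion and shows that its first term is zero for every weight. Fast regret under a margin condition is known: for FQI with independent data, \citet{hku} obtain an exponential rate.

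\section{An Example}\label{sec:example}
We now show that neither repair can be omitted. Take $\gamma=1/2$, $M=d=1$, a single action and $\phi(s)=s$. States are drawn independently from a bounded symmetric law with no atom at zero, and rewards are independent random signs. Each of $N$ clusters contributes one transition. Then $\beta^*=0$, $\bfV=1$ and $\bPhi^*=\bphi$. All model assumptions of HWWS hold, the margin condition vacuously. With weight $\bPhi^*$,
$$
\beta^{(K)}=(1+\lambda+\dots+\lambda^{K-1})\frac{\sum_iS_iR_i}{\sum_iS_i^2},\qquad \lambda=\frac{\sum_iS_iS_i'}{2\sum_iS_i^2}.
$$
\begin{enumerate}[leftmargin=*]
\item The asymptotic variance is $\Gamma=1/\E S^2$, as for ordinary least squares. The printed formula gives a quarter of this.
\item Without the safeguard, the MSE can diverge in a finite MDP. Let $S$ be uniform on $\{\pm1,\pm4\}$. With probability $32^{-N}$, every tuple has $S=R=1$ and $S'=4$, so that $\beta^{(K)}=2^K-1$. For $K=3N$, the MSE is at least $32^{-N}(8^N-1)^2\to\infty$.
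\item With continuous states, no choice of $K\ge1$ helps. Let $\Pr(|S|\le x)=1/\log(e/x)$ for $0<x\le1$. Given $S_1,\dots,S_N$, we have $\lambda\ge0$ with probability at least $1/2$. Hence
$$
\E(\beta^{(K)})^2\ge\frac12\,\E\frac{1}{\sum_iS_i^2}\ge\frac{1}{2Nx^2\log^N(e/x)}.
$$
Letting $x\to0$ shows that the unsafeguarded MSE is infinite for every $N$.
\end{enumerate}

\appendix
\section{Proofs}
Section \ref{sec:ass} lists the assumptions, and Section \ref{sec:pf1} proves the main theorem. The remaining two sections prove Theorems \ref{thm:plug} and \ref{thm:regret}.

\subsection{Assumptions}\label{sec:ass}
\begin{asump}[Boundedness]\label{as:bdd}
Rewards lie in $[-R_{\max},R_{\max}]$ for some $R_{\max}>0$. The functions $\phi$ and $\bPhi$ are bounded.
\end{asump}
\begin{asump}[Realizability]\label{as:real}
$\mathcal{R}$ lies in the linear span of the components of $\phi$.
\end{asump}
\begin{asump}[Completeness]\label{as:comp}
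This span is mapped into itself by the operator $(\mathcal{B}g)(a,s)=\int\max_{a'}g(a',s')\,\mathcal{T}(ds'|a,s)$.
\end{asump}
\begin{asump}[Geometric ergodicity]\label{as:erg}
In each cluster, the process $(\bfS_t,\bfA_t,\bfR_t)_t$ is stationary and geometrically ergodic.
\end{asump}
\begin{asump}[Stability]\label{as:stab}
$D$ is invertible.
\end{asump}
\begin{asump}[Iteration number]\label{as:iter}
$K\ge4\log N/\log(1/\gamma)$.
\end{asump}
\begin{asump}[Uniqueness]\label{as:margin}
For some $\Delta>0$, $Q^*(\pi^*(s),s)-Q^*(a,s)\ge\Delta$ for all $s$ and all $a\ne\pi^*(s)$.
\end{asump}

HWWS state completeness for coefficients in the unit ball. Their version implies Assumption \ref{as:comp}, because $\mathcal{B}$ is positively homogeneous.

Besides stationarity, we use Assumption \ref{as:erg} only through the following bound. There is a $\varrho\in(0,1)$ such that, for all $i$ and all $g\ge0$,
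\begin{equation}\label{eq:mix}
\Cov(U,U')=O(\varrho^{g})
\end{equation}
whenever $U$ is a function of $(Z_j)_{j\le i}$, $U'$ is a function of $(Z_j)_{j\ge i+g}$, and $|U|,|U'|\le1$. Indeed, a stationary geometrically ergodic chain has exponentially decaying $\beta$-mixing, and hence $\alpha$-mixing, coefficients \citep[Section 3.2 and equation (1.11)]{bradley}. The covariance is at most four times the $\alpha$-mixing coefficient \citep[Section 27]{billingsley}. Including $\bfS'$ in a tuple shifts the lag by one, and independent clusters can be integrated out.

The following condition concerns only Algorithm II.
\begin{condW}
The finitely many components of $h$ are polynomials in $\bdelta$ whose coefficients are bounded functions of $(\bfA,\bfS)$. Uniformly in $(\bfA,\bfS)$, the symmetric matrix $\bfV_\theta$ has eigenvalues in a fixed compact subset of $(0,\infty)$, is Lipschitz in $\theta$, and has bounded second derivatives in a neighborhood of $\theta^*$.
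\end{condW}
For example, it holds for the exchangeable and the unstructured sample covariance of the TD errors, once their eigenvalues are clipped to a compact interval of $(0,\infty)$ whose interior contains the limiting eigenvalues. It also permits state-dependent variances.

\subsection{Proof of Theorem \ref{thm:mse}}\label{sec:pf1}
\textbf{Proof of the MSE expansion}.

\smallskip
\noindent\emph{Step 1: The population iteration.}
Put $\|\beta\|=\sup_{a,s}|\phi^\top(a,s)\beta|$. This is a norm on $\mathbb{R}^d$, because $\|\beta\|=0$ implies $D\beta=0$. We use the same symbol for the induced matrix norm. By Assumptions \ref{as:real} and \ref{as:comp}, the equation $\phi^\top T(\beta)=\mathcal{R}+\gamma\mathcal{B}(\phi^\top\beta)$ defines a map $T:\mathbb{R}^d\to\mathbb{R}^d$. This is the Bellman operator in coordinates, so it is a $\gamma$-contraction for $\|\cdot\|$. Its fixed point is $\beta^*$, and $\|\beta^*\|\le R_{\max}/(1-\gamma)$. By the model of Section \ref{sec:model}, for every fixed $\beta$,
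\begin{equation}\label{eq:md}
\E[\bdelta_i(T(\beta),\beta)\mid Z_1,\dots,Z_{i-1},\bfS_i,\bfA_i]=0,
\end{equation}
where $\bdelta_i$ is the TD error of $Z_i$.

Fix $0<r<\min\{\Delta/2,\,R_{\max}/(1-\gamma)\}$ and let $\ball=\{\beta:\|\beta-\beta^*\|\le r\}$. Every $\beta\in\ball$ has greedy policy $\pi^*$. Hence, for $\|x\|\le r$,
$$
\phi^\top(a,s)\{T(\beta^*+x)-\beta^*\}=\gamma\int\phi^\top(\pi^*(s'),s')\,x\;\mathcal{T}(ds'|a,s).
$$
The right side is linear in $x$, so $T(\beta^*+x)=\beta^*+Lx$ for a matrix $L$ with $\|L\|\le\gamma$. With $G=\E[\bPhi\bphi^\top]$, the same display gives
\begin{equation}\label{eq:L}
\bphi^*=(I-L)^\top\bphi,\qquad D=\E[\bPhi\bphi^{*\top}]=G(I-L).
\end{equation}
In particular, $G$ is invertible and $L=I-G^{-1}D$.

\smallskip
\noindent\emph{Step 2: Finitely many sample means.}
Let $b_j=T^j(0)$, and fix $J$ with $\|b_J-\beta^*\|\le r/4$. Note that $J$ does not depend on $N$. Define
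$$
\widehat G=\PN[\bPhi\bphi^\top],\quad \widehat D=\PN[\bPhi(\bphi-\gamma\bphi')^\top],\quad
\xi=\PN[\bPhi\bdelta^*],\quad \xi_j=\PN[\bPhi\,\bdelta(b_{j+1},b_j)].
$$
Collect the entries of $\widehat G-G$, $\widehat D-D$, $\xi$ and $\xi_0,\dots,\xi_{J-1}$ in one vector $X$, and let $u=|X|$. By \eqref{eq:md}, every coordinate of $X$ is the sample mean of a bounded function with mean zero. We claim that
\begin{equation}\label{eq:mom}
\E[X_{l_1}\cdots X_{l_p}]=O(N^{-2})\quad\text{for } p=3,4 \text{ and any coordinates } l_1,\dots,l_p.
\end{equation}
In particular, $\E u^4=O(N^{-2})$.

To prove the claim, expand the product into $N^p$ terms. Sort the tuple indices of a term as $i_1\le\dots\le i_p$, and let $g=i_2-i_1$ and $g'=i_p-i_{p-1}$. The first and last factors have mean zero. By \eqref{eq:mix}, the expectation of the term is both $O(\varrho^{g})$ and $O(\varrho^{g'})$, and hence $O(\varrho^{(g+g')/2})$. This is summable over $g$ and $g'$, and there are at most $N^{p-2}$ choices of the inner indices. Dividing by $N^p$ gives \eqref{eq:mom}.

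\smallskip
\noindent\emph{Step 3: The sample iteration.}
This step is deterministic. Suppose that $u\le\eta$, where $\eta>0$ is a constant that we decrease finitely many times. Then $\widehat G$ and $\widehat D$ have bounded inverses, and \eqref{eq:update} reads $\beta^{(k+1)}=\widehat T(\beta^{(k)})$ with
$$
\widehat T(\beta)=\widehat G^{-1}\PN[\bPhi\,\bdelta(0,\beta)].
$$
The map $\widehat T$ has Lipschitz constant $O(1)$, and $\widehat T(b_j)=b_{j+1}+\widehat G^{-1}\xi_j$. Thus, for $j<J$,
$$
\|\beta^{(j+1)}-b_{j+1}\|\le\|\widehat T(\beta^{(j)})-\widehat T(b_j)\|+\|\widehat G^{-1}\xi_j\|=O(\|\beta^{(j)}-b_j\|+u).
$$
Since $\beta^{(0)}=b_0$ and $J$ is fixed, $\beta^{(J)}=b_J+O(u)$.

For $\beta\in\ball$ we have $\bdelta(0,\beta)=\bphi^\top\beta^*+\bdelta^*+\gamma\bphi'^\top(\beta-\beta^*)$, and therefore
\begin{equation}\label{eq:affine}
\widehat T(\beta)-\beta^*=(I-\widehat G^{-1}\widehat D)(\beta-\beta^*)+\widehat G^{-1}\xi.
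\end{equation}
This affine map has linear part $L+O(u)$ and the unique fixed point
$$
\widetilde\beta=\beta^*+\widehat D^{-1}\xi=\beta^*+O(u).
$$
For small $\eta$, the linear part has norm at most $\sqrt\gamma$, and both $\|\widetilde\beta-\beta^*\|$ and $\|\beta^{(J)}-b_J\|$ are at most $r/8$. The ball of radius $r/2$ about $\widetilde\beta$ then lies in $\ball$, contains $\beta^{(J)}$, and is contracted towards its center by $\widehat T$. For large $N$ we have $K\ge J$. So $\beta^{(K)}\in\ball$, the safeguard is not used, and Assumption \ref{as:iter} gives
$$
\|\widehat\beta-\widetilde\beta\|\le r\gamma^{(K-J)/2}=O(N^{-2}).
$$

\smallskip
\noindent\emph{Step 4: Taking expectations.}
Let $\ell=D^{-1}\xi$ and $q=-D^{-1}(\widehat D-D)\ell$. On $\{u\le\eta\}$, expanding $\widehat D^{-1}$ gives $\widetilde\beta-\beta^*=\ell+q+O(u^3)$. Hence
\begin{equation}\label{eq:square}
|\widehat\beta-\beta^*|^2=|\ell|^2+2\ell^\top q+O(u^4+N^{-2}).
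\end{equation}
This also holds on $\{u>\eta\}$, because $\widehat\beta$, $\ell$ and $q$ are bounded and $u^4>\eta^4$ there.

By \eqref{eq:md}, the summands of $\xi$ are martingale differences, so $\E|\ell|^2=\tr\,\Gamma(\bPhi)/N$ exactly. The term $\ell^\top q$ is a cubic form in $X$. By \eqref{eq:mom}, both it and $u^4$ have expectation $O(N^{-2})$. Taking expectations in \eqref{eq:square} proves the expansion. Finally, the safeguard is used with probability at most $\Pr(u>\eta)\le\eta^{-4}\E u^4=O(N^{-2})$.

\medskip
\noindent\textbf{Proof of efficiency}.
For the weight $\bPhi^*$, the matrix $D$ becomes $D_*=\E[\bphi^*\bfV^{-1}\bphi^{*\top}]=\E[\bPhi^*\bfV\bPhi^{*\top}]$. If $x^\top D_*x=0$, then $\bphi^{*\top}x=0$ almost surely, so $Dx=0$ and $x=0$. Thus $D_*$ is invertible and $\Gamma(\bPhi^*)=D_*^{-1}$. Put $Y=D^{-1}\bPhi-D_*^{-1}\bPhi^*$. Since $\E[\bPhi\bfV\bPhi^{*\top}]=D$,
$$
0\preceq\E[Y\bfV Y^\top]=\Gamma(\bPhi)-2D_*^{-1}+D_*^{-1}=\Gamma(\bPhi)-\Gamma(\bPhi^*).
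$$

On $\{u\le\eta\}$, the solutions of \eqref{eq:ee} are the fixed points of $\widehat T$. The only one in $\ball$ is $\widetilde\beta$, so for small $\eta$ it is the solution nearest to $\beta^*$ in Euclidean norm. Any estimator that selects a solution therefore has squared error at least $|\ell|^2+2\ell^\top q-O(u^4)$. As in Step 4, this bound extends to $\{u>\eta\}$, and its expectation is $\tr\,\Gamma(\bPhi)/N-O(N^{-2})$. \qed

\subsection{Proof of Theorem \ref{thm:plug}}
Write $\bPhi_\theta=\bphi\bfV_\theta^{-1}$. By \eqref{eq:L}, the limiting weight is $(I-L)^\top\bPhi_{\theta^*}$. Multiplying a weight on the left by a constant invertible matrix changes neither Assumption \ref{as:stab} nor $\Gamma$. We may therefore take $\bPhi=\bPhi_{\theta^*}$ in the notation of Section \ref{sec:pf1}.

Set $b_{-1}=0$, $h_j=h(\bfA,\bfS,\bdelta(b_j,b_{j-1}))$ and $\vartheta_j=\E h_j$. For a constant $J$ chosen below, enlarge $X$ by the centered sample means of
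$$
\bphi\bphi^\top,\qquad h(\bfA,\bfS,\bdelta^*),\qquad (\partial_\theta\bPhi_\theta)|_{\theta^*}\,\bdelta^*,\qquad
h_j,\qquad \bPhi_{\vartheta_j}\bdelta(b_{j+1},b_j)\qquad(0\le j<J).
$$
The third and fifth functions already have mean zero by \eqref{eq:md}. We still have $\E u^4=O(N^{-2})$, and we again work on $\{u\le\eta\}$. Since $G$ is invertible, $\E[\bphi\bphi^\top]$ is positive definite. Condition W gives $\PN[\bPhi_\theta\bphi^\top]\succeq c\,\PN[\bphi\bphi^\top]$ for some $c>0$, so these matrices have bounded inverses, uniformly in $\theta$.

\smallskip
\noindent\emph{Near $\beta^*$.}
Let $e_k=\beta^{(k)}-\beta^*$ and $m_k=\max(\|e_k\|,\|e_{k-1}\|)$. If $m_k\le r$, then $\theta_k-\theta^*=O(u+m_k)$. Replacing $\bPhi$ by $\bPhi_{\theta_k}$ thus changes $\widehat G$ and $\widehat D$ by $O(u+m_k)$. By Taylor's theorem, it changes $\xi$ by only $O(u^2+m_k^2)$, because the derivative of $\PN[\bPhi_\theta\bdelta^*]$ at $\theta^*$ is $O(u)$. Applying \eqref{eq:affine} with weight $\bPhi_{\theta_k}$, and using $G^{-1}\xi=(I-L)\ell$, we get
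\begin{equation}\label{eq:rec}
e_{k+1}-\ell=L(e_k-\ell)+O(u^2+m_k^2).
\end{equation}
The constants here do not depend on $J$. We can therefore fix $r_0\in(0,r]$ and $C$, independently of $J$, such that
\begin{equation}\label{eq:contr}
m_k\le r_0\quad\Longrightarrow\quad\|e_{k+1}\|\le\sqrt\gamma\,m_k+Cu.
\end{equation}

\smallskip
\noindent\emph{The first $J$ iterations.}
Choose $J\ge1$ so that $b_{J-1}$ and $b_J$ are within $r_0/2$ of $\beta^*$. The update is Lipschitz in $(\theta,\beta)$ on bounded sets, and it sends $(\vartheta_j,b_j)$ to $b_{j+1}+O(u)$. Induction on $j<J$ gives $\theta_j=\vartheta_j+O(u)$ and $\beta^{(j+1)}=b_{j+1}+O(u)$. Hence $m_J\le r_0$ for small $\eta$.

\smallskip
\noindent\emph{The remaining iterations.}
Take $\eta\le(1-\sqrt\gamma)r_0/C$. Induction with \eqref{eq:contr} shows that, for all $k\ge J-1$,
$$
\|e_k\|\le r_0\qquad\text{and}\qquad\|e_k\|\le r_0\gamma^{(k-J)/4}+\frac{Cu}{1-\sqrt\gamma}.
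$$
So $\beta^{(K)}\in\ball$, and the error term in \eqref{eq:rec} is $O(u^2+\gamma^{k/2})$ for $k\ge J$. Since $\|L\|\le\gamma$, iterating \eqref{eq:rec} yields $e_K=\ell+O(u^2+\gamma^{K/2})$. Consequently,
$$
|\widehat\beta-\beta^*|^2=|\ell|^2+O(u^3+N^{-2}).
$$
By boundedness, this also holds on $\{u>\eta\}$. Taking expectations and using $\E u^3\le(\E u^4)^{3/4}=O(N^{-3/2})$ proves the expansion. If $\bfV_{\theta^*}=\bfV$, the limiting weight is $\bPhi^*$, and minimality follows from Theorem \ref{thm:mse}. \qed

\subsection{Proof of Theorem \ref{thm:regret}}
Every $\beta\in\ball$ has greedy policy $\pi^*$, so $\mathcal{V}$ is constant on $\ball$. For both algorithms and large $N$, we have shown that $\widehat\beta\in\ball$ whenever $u\le\eta$. Therefore
$$
0\le\mathcal{V}(\beta^*)-\E\,\mathcal{V}(\widehat\beta)\le\frac{2R_{\max}}{1-\gamma}\Pr(u>\eta)=O(N^{-2}).
$$
\qed

\end{document}
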